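# The Price of Anarchy Is Avoidable Despite Persistent Failures in Single-Selection Coverage Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Seaton and Brown showed that the price of anarchy of single-selection coverage games is fragile, and suggested that learning algorithms could use this to compensate for online communication failures. We prove that they can. Resources have values in $[0,1]$, and $n$ agents revise their actions in uniformly random order. An adaptive adversary takes control of $\varphi$ revisions per round on average, where a round consists of $n$ revisions.

We give a learning rule that uses only an agent's own marginal-contribution utilities, a private memory and stopwatches. After $\tilde O(\varepsilon^{-3})$ rounds, its expected time-averaged welfare is at least $(1-\varepsilon)\mathrm{OPT}-\tilde O(\varepsilon^{-3})\varphi$. The hidden factors are logarithmic in $1/\varepsilon$ and independent of the game. If a fraction $\delta$ of revisions fail, a suitable $\varepsilon$ gives a loss of $\tilde O(\delta^{1/4})$ per agent.

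We also determine the corresponding loss for log-linear learning. With at most $\Delta$ actions per agent and the best fixed temperature, its worst-case long-run loss per agent is $\Theta(\min\{1,\log\Delta/\log(1/\delta)\})$. Thus it also tolerates a failure fraction independent of $n$, but an exponentially smaller one. Finally, if an action may contain several resources, log-linear learning can remain near half of the optimum for exponentially long under every temperature schedule.

## I. Introduction

A standard way to control a multiagent system is to give each agent a utility function and a rule for responding to it. For submodular objectives and marginal-contribution utilities, every Nash equilibrium attains half of the optimal welfare [2]. This guarantee depends on the agents seeing one another. If $k\ge1$ agents cannot observe the others, it falls to $1/(k+1)$ [3], and numerical evidence indicates that redesigning the utilities does not help in set covering games [4].

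Seaton and Brown [1] showed that in single-selection coverage games the worst instances are close to instances with an optimal equilibrium. In their simulations, log-linear learning [5] at an intermediate temperature did much better than the equilibrium bound. They left open whether this fragility yields an algorithmic guarantee when communication fails during operation.

Later work has examined truncated noise as a way to leave poor equilibria [6], and randomization as a way to balance nominal against compromised performance [7]. There are two obstacles to a general guarantee. First, in general potential games a single communication failure can make the stochastically stable states of log-linear learning arbitrarily poor [8]. Second, a large system suffers new failures all the time, so it must repair itself at a speed that does not degrade with its size. The finite-time bounds of [9] allow small utility errors but grow with the number of agents. The fast dynamics of [10], [11] concern symmetric games.

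This paper overcomes both obstacles for all single-selection coverage games. We introduce a rule called *patient best response*, in which an agent responds to resource values perturbed according to how long each resource has been vacant. For $\varepsilon\le 1/2$ and a parameter $g=O(\log(1/\varepsilon))$, its expected average welfare over any $T\ge g/\varepsilon^3$ rounds satisfies

$$
\overline W_T\ \ge\ (1-9\varepsilon)\,\mathrm{OPT}-\frac{9g}{\varepsilon^3}\,\varphi .
$$

If at most $k$ agents are compromised at a time, then $\varphi\le k$, even when they change identity and behave maliciously. The factor $k+1$ of the equilibrium analysis thus becomes an additive loss, and the factor $2$ disappears. Near-optimal welfare is attainable whenever $\varphi$ is small compared with $\mathrm{OPT}$, and every rule needs such a condition.

In Section IV we turn to log-linear learning and prove matching upper and lower bounds on its loss. For a small loss $\varepsilon$ per agent, it tolerates a failure fraction of $\Delta^{-\Theta(1/\varepsilon)}$, whereas patient best response tolerates $\tilde\Omega(\varepsilon^4)$. We also show that its improvement over the price of anarchy can vanish without the single-selection assumption.

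Several of our tools come from earlier work. The prices and the duality argument in Section III are those of ascending auctions [12]–[14]. Waiting times replace explicit bids in [15], and the role of memory in decentralized assignment is studied in [16]. Our additions are a scale-free rule with decaying prices and no synchronization, and its analysis under continuing adversarial failures.

Section IV rests on an entropy inequality. Its proof combines an induction of Marton [17], the exchange of alternating paths between two samples [18], [19], and winding [20], [21]. The closest argument is that of [19] for matchings. Recent related results concern matchings and Holant measures [22], [23] and measures with bounded marginals [24]. We need a constant that is $e^{O(\beta)}$ at inverse temperature $\beta$ and independent of the action sets, so we prove the inequality in full. Lower bounds valid for every temperature schedule are known for other problems [25], [26].

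## II. Model

### A. Coverage Game

There are agents $N=\{1,\dots,n\}$ and finitely many resources $r$, with values $v_r\in[0,1]$. Agent $i$ selects one resource $a_i$ from a nonempty set $\mathcal A_i$. With $R(a)$ denoting the set of selected resources, the welfare and its optimum are

$$
W(a)=\sum_{r\in R(a)}v_r,\qquad \mathrm{OPT}=\max_a W(a).
$$

The marginal-contribution utility $U_i(r,a_{-i})$ equals $v_r$ if no other agent selects $r$, and $0$ otherwise. A resource is *vacant* if it has positive value and nobody selects it. Agent $i$ can read the vacant resources of $\mathcal A_i$ and their values from its utilities, since they are the $r\ne a_i$ with $U_i(r,a_{-i})>0$. Logarithms are natural.

### B. Compromised Revisions

At each time $1/n,2/n,\dots$, one agent is drawn independently and uniformly, and revises its action. A unit of time is a *round*. The profile $a(t)$ is a right-continuous step function, and $a(0)$ is arbitrary. At an *ordinary* revision the agent observes $(U_i(r,a_{-i}))_{r\in\mathcal A_i}$ and follows its learning rule.

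An adversary knows the game, the entire history and the identity of the revising agent. Before the agent acts, the adversary may declare the revision a *failure*. It then chooses the agent's new action and the new state of its memory.

This includes the compromised agents of [1], [3], which follow their rule with the *blind* utility $\tilde U_i(r)=v_r$. It also includes false observations and malicious agents.

### C. Quality of Learning

For a positive integer $T$, let $\Phi$ be the number of failures in $(0,T]$. The average welfare and the *failure rate* are

$$
\overline W_T=\frac1T\,\mathbb E\int_0^T W(a(t))\,dt,\qquad \varphi=\frac{\mathbb E\,\Phi}{T}.
$$

If failures are confined to a set of at most $k$ agents, chosen afresh before each draw, then $\varphi\le k$. If each revision fails with probability $\delta$, then $\varphi=\delta n$.

### D. Patient Best Response

Fix $\varepsilon\in(0,1/2]$ and set

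$$
g=2\lceil 5\log(1/\varepsilon)\rceil,\qquad \tau=g/\varepsilon,\qquad \rho=\varepsilon^3/g .
$$

Agent $i$ stores a *price* $p_i\in[0,1]$, which decays between revisions according to $\dot p_i=-\rho p_i$. Two stopwatches record the time since its last revision and the time since its last move. It also has a timer $s_{ir}$ for each $r\in\mathcal A_i$, which may be off. Stopwatches and running timers are nonnegative and advance at unit speed. Initially the price and the stopwatches are zero and all timers are off.

At an ordinary revision, agent $i$ does the following.

1. If more than $g$ has passed since its last revision, it turns off all timers. It then turns off the timer of every resource that is not vacant. It starts from zero the timer of every vacant resource whose timer is off.
2. If less than $g$ has passed since its last move, it keeps its action and skips step 3.
3. It assigns each vacant $r\in\mathcal A_i$ the *offer* $b_r=v_r\min\{1,s_{ir}/\tau\}$ and finds an $r$ maximizing $b_r-\varepsilon v_r$. If there is such an $r$ and $b_r-\varepsilon v_r\ge p_i$, it moves to $r$ and sets $p_i=b_r$.

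The rule is deterministic and sends no messages. Its parameters do not depend on the game.

## III. Our Contributions

Our main result bounds the welfare of this rule uniformly over games and adversaries.

**Theorem 1.** *Consider any single-selection coverage game with values in $[0,1]$, any initial profile and any adversary. For $\varepsilon\in(0,1/2]$ and $T\ge g/\varepsilon^3$, patient best response satisfies*

$$
\overline W_T\ \ge\ (1-9\varepsilon)\,\mathrm{OPT}-\frac{9g}{\varepsilon^3}\,\varphi. \tag{1}
$$

*Conversely, for every $\delta\in(0,1]$ there are a game and an adversary with $\varphi=\delta\,\mathrm{OPT}$ for which every learning rule has $\limsup_{T}\overline W_T\le\mathrm{OPT}-\varphi$.*

The proof shows that the prices form an approximate certificate of optimality at all times, and that each failure damages the certificate in only a bounded number of places. It uses two lemmas, proved in the appendix. Say that a failure *touches* the revising agent and the resources that this agent holds just before and just after the revision.

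**Lemma 2.** *Suppose agent $i$ moves to $r$ at an ordinary revision at time $u$, and let $s=\min\{s_{ir},\tau\}$ at that moment. If no failure in $[u-\tau-g,u]$ touches $i$ or $r$, then $u\ge s$ and $r$ is vacant throughout $[u-s,u)$.*

So timers can be trusted away from failures, although an agent looks at its resources only occasionally.

**Lemma 3.** *Let $0\le s\le\tau$ and $s\le u\le t$, and let $r\in\mathcal A_j$ be vacant throughout $[u-s,u)$. Suppose agent $j$ has no failure in $[u-s,t]$ and revises in every open interval of length $g$ contained in $[u-s,u]$. Then*

$$
p_j(t)\ \ge\ e^{-\rho(t-u)}\,v_r\,(s/\tau-5\varepsilon).
$$

In words, a long vacancy shows that the agents who could have filled it have high prices. Since all prices decay at the same rate, comparisons between them remain valid later.

### Proof of Theorem 1

Fix an optimal profile $o$. Choose $J\subseteq N$ so that $(o_j)_{j\in J}$ lists each resource of positive value in $R(o)$ exactly once. Define the discounted failure count

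$$
\omega(t)=\sum_{\text{failures at }t'\le t}e^{-\rho(t-t')},\qquad\text{so that}\qquad \omega(T)+\rho\int_0^T\omega(t)\,dt=\Phi. \tag{2}
$$

*Owners.* An agent *owns* $r$ if it came to $r$ by an ordinary move and has neither moved nor failed since. Ordinary moves go to vacant resources, so each resource has at most one owner. Let $\pi_r(t)$ be the price of the owner, or $0$ if there is none. Then $\pi_r\le v_r$.

An agent that owns nothing either has price zero or received its price at its last failure. Hence

$$
\sum_i p_i(t)\ \le\ \sum_r\pi_r(t)+\omega(t)\ \le\ \mathrm{OPT}+\omega(t). \tag{3}
$$

*Late agents.* Let $H=\rho^{-1}\log(1/\varepsilon)$. Divide time into cells $(mg/2,(m+1)g/2]$ for integers $m\ge0$. Every open time interval of length $g$ contains a cell. Call $j$ *late at $t$* if some cell contained in $[t-H-\tau,t]$ has no revision of $j$.

There are at most $2(H+\tau)/g\le\varepsilon^{-4}$ such cells. Each lacks a revision of $j$ with probability $(1-1/n)^{ng/2}\le\varepsilon^5$. So the sum $\Lambda(t)$ of $v_{o_j}$ over the late $j\in J$ satisfies

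$$
\mathbb E\,\Lambda(t)\le\varepsilon\,\mathrm{OPT}. \tag{4}
$$

*The certificate.* Fix $t\ge\tau$. For $j\in J$ and $r=o_j$, define $y_r$ as follows.

- If $r$ is occupied at time $t$, set $y_r=\pi_r(t)$.
- If $r$ is vacant throughout $[t-\tau,t]$, set $y_r=v_r$.
- Otherwise call $r$ *recently vacated* and set $y_r=0$.

Let $Y(t)$ be the total value of the recently vacated resources.

If $y_r>0$, then $y_r=e^{-\rho(t-u)}v_r s/\tau$. Here $(u,s)$ describes the owner's move as in Lemma 2 when $r$ is occupied, and $(u,s)=(t,\tau)$ when $r$ is vacant. We bound $y_r$ by the first case that applies.

1. If $u<t-H$, then $y_r\le\varepsilon v_r$.
2. If $j$ is late, we use $y_r\le v_r$.
3. Suppose a failure at a time $t'\in[u-\tau-g,t]$ touches $j$, $r$, or the current owner of $r$. Since $\rho(\tau+g)\le3/8$, we have $y_r\le\frac32e^{-\rho(t-t')}$. We charge this amount to that failure.
4. Otherwise $r$ is vacant throughout $[u-s,u)$, by Lemma 2 or by definition. Lemma 3 then gives $y_r\le p_j(t)+5\varepsilon v_r$.

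A failure is charged at most four times: once with its agent as $j$, once with its agent as an owner, and once for each resource it touches. Therefore

$$
\sum_{j\in J}y_{o_j}\le\sum_ip_i(t)+5\varepsilon\,\mathrm{OPT}+\Lambda(t)+6\omega(t).
$$

The definition of $y$ and the inequality $\pi_r\le v_r$ also give

$$
\mathrm{OPT}\le\sum_{r\in R(a(t))}\big(v_r-\pi_r(t)\big)+\sum_{j\in J}y_{o_j}+Y(t).
$$

Combining these with the first inequality of (3), we obtain

$$
\mathrm{OPT}\le W(a(t))+5\varepsilon\,\mathrm{OPT}+\Lambda(t)+7\omega(t)+Y(t). \tag{5}
$$

*The cost of waiting.* Let $V$ be the sum, over all ordinary moves in $(0,T]$, of the value of the destination. A move to $r$ raises the mover's price by at least $\varepsilon v_r$. Prices fall only through decay, or by at most $1$ at a failure. By (2) and (3),

$$
\varepsilon V\le\sum_ip_i(T)+\rho\int_0^T\sum_ip_i(t)\,dt+\Phi\le(1+\rho T)\,\mathrm{OPT}+2\Phi .
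$$

Each vacancy period of a resource $r\in R(o)$ contributes at most $\tau v_r$ to the integral of $Y$. All but at most one of these periods end by time $T$, with an ordinary move to $r$ or with a failure. Using $\tau\rho=\varepsilon^2$, we get

$$
\begin{aligned}
\int_\tau^TY(t)\,dt&\le\tau(\mathrm{OPT}+V+\Phi)\\
&\le\varepsilon T\,\mathrm{OPT}+\Big(\tau+\frac\tau\varepsilon\Big)\mathrm{OPT}+\Big(\tau+\frac{2\tau}\varepsilon\Big)\Phi .
\end{aligned} \tag{6}
$$

Integrate (5) over $[\tau,T]$ and bound the loss on $[0,\tau]$ by $\tau\,\mathrm{OPT}$. Taking expectations and applying (2), (4) and (6) gives

$$
\overline W_T\ge\Big(1-7\varepsilon-\frac{2\tau+\tau/\varepsilon}{T}\Big)\mathrm{OPT}-\Big(\frac7\rho+\tau+\frac{2\tau}\varepsilon\Big)\varphi .
$$

Here $2\tau+\tau/\varepsilon\le2g/\varepsilon^2\le2\varepsilon T$, and the coefficient of $\varphi$ is at most $9g/\varepsilon^3$. This proves (1).

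For the converse, give each agent two private resources, of values $1$ and $0$. Let each revision fail independently with probability $\delta$ and send the agent to its worthless resource. Then $\mathrm{OPT}=n$ and $\varphi=\delta n$. In the long run, an agent's latest revision is a failure a fraction $\delta$ of the time. ∎

The theorem also strengthens the guarantee of [1] in the setting of that paper. There, a fixed set $K$ of $k$ agents uses the blind utility. The distance $D(G)$ is the infimum of the total increase in resource values needed to make some optimal profile of the perturbed game a Nash equilibrium.

**Corollary 4.** *Suppose each agent in $K$ stays on a most valuable resource of its action set, and the other agents run patient best response without failures. Let $W^*$ be the maximum welfare given the actions of $K$. For $T\ge g/\varepsilon^3$,*

$$
\overline W_T\ge(1-9\varepsilon)W^*\qquad\text{and}\qquad W^*\ge\mathrm{OPT}-\big(k-D(G)\big).
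$$

*Proof.* Restrict each agent in $K$ to its chosen resource and set the values of those resources to zero. This preserves the utilities of the other agents and lowers all welfare values by the same constant. Theorem 1 with $\varphi=0$ gives the first claim.

Next let $o$ be optimal in the original game, and raise $v_{o_i}$ to $1$ for every $i\in K$. Then $o$ remains optimal, because it covers every raised resource, and it becomes an equilibrium. Thus $D(G)\le k-\sum_{i\in K}v_{o_i}$. Also $W^*\ge\mathrm{OPT}-\sum_{i\in K}v_{o_i}$, which gives the second claim. ∎

Under the normalization of [1], some agent can select a resource of value $1$, so $W^*\ge1$. The corollary then gives $W^*\ge\mathrm{OPT}/(k+1-D(G))$. It therefore recovers the ratio of [1] up to the factor $1-9\varepsilon$, and gives a ratio near $1$ when $\mathrm{OPT}$ is large compared with $k$ and $\varepsilon$ is small.

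## IV. Log-Linear Learning

We now analyze the algorithm simulated in [1]. In log-linear learning with inverse temperature $\beta$, the revising agent selects $r\in\mathcal A_i$ with probability proportional to $\exp(\beta U_i(r,a_{-i}))$. For an integer $\Delta\ge2$ and $\delta\in(0,1/2]$, write

$$
\ell(\Delta,\delta)=\min\Big\{1,\frac{\log\Delta}{\log(1/\delta)}\Big\}.
$$

**Theorem 5.** *There are absolute constants $c_1,c_2>0$ such that the following hold for single-selection coverage games with values in $[0,1]$ and at most $\Delta$ actions per agent.*

*(i) Let $\beta=\frac1{11}\log(1/\delta)$ and $T\ge1/\delta$. For every game, initial profile and adversary with $\varphi\le\delta n$, log-linear learning satisfies*

$$
\overline W_T\ge\mathrm{OPT}-c_1\,n\,\ell(\Delta,\delta).
$$

*(ii) For every fixed $\beta>0$ and every $n$ divisible by $3$, there is a game with the following property. If each revision independently uses the blind utility with probability $\delta$, then*

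$$
\lim_{T\to\infty}\overline W_T\le\mathrm{OPT}-c_2\,n\,\ell(\Delta,\delta).
$$

Thus, in the worst case over games, independent blindness is as harmful as an adaptive adversary, up to a constant factor.

Let $\mu(a)=e^{\beta W(a)}/Z$ be the Gibbs distribution. An ordinary revision of agent $i$ draws its action from $\mu(\cdot\mid a_{-i})$. For a distribution $\nu$ on profiles, define

$$
I_i(\nu)=\mathbb E_{a\sim\nu}\,\mathrm{KL}\big(\nu(\cdot\mid a_{-i})\,\|\,\mu(\cdot\mid a_{-i})\big),
$$

where KL denotes relative entropy. The following lemma is proved in the appendix.

**Lemma 6.** *For every single-selection coverage game with values in $[0,1]$, every $\beta\ge0$ and every $\nu$,*

$$
\mathrm{KL}(\nu\|\mu)\le C_\beta\sum_{i\in N}I_i(\nu),\qquad\text{where } C_\beta=3600\,e^{10\beta}.
$$

The lemma says that a round of ordinary revisions removes a fixed fraction of the relative entropy, however large the game is. The singly exponential dependence on $\beta$ is what makes the two parts of Theorem 5 match.

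### Proof of Theorem 5

*Part (i).* Let $\nu_m$ be the law of the profile after $m$ revisions. Put $E_m=\mathrm{KL}(\nu_m\|\mu)$ and $B=\beta+\log\Delta$. Every conditional probability $\mu(r\mid a_{-i})$ is at least $e^{-B}$, and $E_0\le nB$.

Condition on agent $i$ being drawn at step $m+1$. The law of $a_{-i}$ does not change. Given $a_{-i}$, the new action has law $(1-\theta)\mu(\cdot\mid a_{-i})+\theta q$, where $\theta$ is the conditional probability of failure and $q$ is some distribution. By convexity, its relative entropy with respect to $\mu(\cdot\mid a_{-i})$ is at most $\theta B$.

Apply the chain rule, average over $i$ using convexity again, and use Lemma 6:

$$
\begin{aligned}
E_{m+1}&\le E_m-\frac1n\sum_iI_i(\nu_m)+B\Pr(\text{step }m+1\text{ fails})\\
&\le E_m-\frac{E_m}{nC_\beta}+B\Pr(\text{step }m+1\text{ fails}).
\end{aligned}
$$

Summing shows that the average of $E_0,\dots,E_{nT-1}$ is at most $C_\beta B(n/T+\varphi)$.

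The Shannon entropy of $\nu_m$ is at most $n\log\Delta$, and $\log Z\ge\beta\,\mathrm{OPT}$. Hence $E_m\ge\beta(\mathrm{OPT}-\mathbb E_{\nu_m}W)-n\log\Delta$. For every $\beta>0$ we conclude that

$$
\overline W_T\ge\mathrm{OPT}-\frac{n\log\Delta}{\beta}-C_\beta\Big(1+\frac{\log\Delta}\beta\Big)\Big(\frac nT+\varphi\Big). \tag{7}
$$

Under the hypotheses of (i),

$$
C_\beta(n/T+\varphi)\le7200\,ne^{-\beta}\le7200\,n\min\{1,1/\beta\}.
$$

So the loss in (7) is $O(n\log\Delta/\beta)$. The loss is also at most $\mathrm{OPT}\le n$, which proves (i).

*Part (ii).* Take $n/3$ disjoint copies of each of two small games. Observed at its own revisions, each copy is an irreducible Markov chain. The long-run loss is the sum of the stationary losses of the copies.

The first game has one agent, one resource of value $v=\min\{1,(\log\Delta)/\beta\}$, and $\Delta-1$ resources of value zero. Since $e^{\beta v}\le\Delta$, the agent selects a worthless resource with probability at least $(\Delta-1)/(2\Delta-1)\ge1/3$. If $\beta\le3\log(1/\delta)$, each copy loses at least $\ell(\Delta,\delta)/9$.

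The second game has resources $x,y,z$ of values $1,\frac23,\frac13$, and action sets $\{x,y\}$ and $\{x,z\}$. The optimum is $(y,x)$, and every other profile loses at least $1/3$. Suppose $\beta>3\log(1/\delta)$, and let $\zeta$ be the stationary law.

From $(y,x)$ the chain reaches $(x,z)$ in two steps with probability at least $\delta/32$. This happens when agent 1 revises blindly and takes $x$, and then agent 2 revises ordinarily and takes $z$.

At $(x,z)$ either deviation costs $1/3$. So the chain leaves within two steps with probability at most $2(\delta+e^{-\beta/3})\le4\delta$. Balancing the two-step flows into and out of $(x,z)$ gives

$$
\zeta(y,x)\le128\,\zeta(x,z)\le128\big(1-\zeta(y,x)\big).
$$

Each copy therefore loses at least $1/387$. In both ranges of $\beta$ the total loss is at least a constant times $n\,\ell(\Delta,\delta)$. ∎

Our last result shows that the single-selection assumption cannot be dropped. Let actions now be sets of resources. The welfare is the value of their union, and utilities are again marginal contributions.

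**Theorem 7.** *For every $\eta\in(0,1)$ there are $c>0$ and coverage games with arbitrarily large $n$, in which the number and size of each agent's actions are bounded in terms of $\eta$, with the following property. Start log-linear learning from a uniformly random profile, with no failures, and choose $\beta\ge0$ at each step as any function of the history. With probability at least $1-e^{-cn}$, the welfare is at most $(\frac12+\eta)\mathrm{OPT}$ throughout the first $e^{cn}$ steps.*

*Proof.* Place the agents on a $d$-regular graph whose nontrivial eigenvalues have absolute value at most $\eta d/8$. For a suitable $d=d(\eta)$, arbitrarily large graphs of this kind exist [27].

Each ordered pair $(i,j)$ of neighbors is a resource of value $1/d$. Put $\gamma=\eta/4$ and $M=\lceil16/\gamma\rceil$. Agent $i$ has the following actions.

- Each of $M$ *bad* actions consists of all pairs $(i,j)$ and a distinct private resource of value zero.
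- One *good* action consists of all pairs $(j,i)$ and a private resource of value $1-\eta$.

Then $\mathrm{OPT}\ge(2-\eta)n$. Let $S$ be the set of agents playing the good action, and let $\sigma=|S|/n$. While $\sigma\le\gamma$, the welfare is at most $(1+\gamma)n\le(\frac12+\eta)\mathrm{OPT}$.

Let $\alpha_i$ be the fraction of the neighbors of $i$ that lie in $S$. Bad actions have utility $1-\alpha_i$, and the good action has utility $1-\eta+\alpha_i$. So if $\alpha_i\le\eta/2$, agent $i$ picks the good action with probability at most $1/(M+1)$, for every $\beta$.

The eigenvalue bound gives $\sum_i(\alpha_i-\sigma)^2\le(\eta/8)^2|S|$. When $\sigma\le\gamma$, at most $|S|/4$ agents therefore have $\alpha_i>\eta/2$.

For $\gamma/2\le\sigma\le\gamma$, a step increases $|S|$ with probability at most $\sigma/4+1/(M+1)\le3\sigma/8$. It decreases $|S|$ with probability at least $\frac34\sigma\frac{M}{M+1}\ge\sigma/2$. Thus $(4/3)^{|S|}$ is a supermartingale in this range. Each entry into the range from below leads to an exit above with probability at most $(3/4)^{\gamma n/2-1}$.

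Initially $\sigma<\gamma/2$, except with exponentially small probability. A union bound over $e^{cn}$ steps, with $c$ small enough, finishes the proof. ∎

## V. Conclusion

In single-selection coverage games, agents can reach near-optimal average welfare in a number of rounds independent of the size of the system, provided that the failure rate is small compared with the optimum. Log-linear learning has a robust additive guarantee of the same kind, but its worst-case loss decreases only logarithmically as failures become rare. Remembering how long resources have been vacant makes the decrease polynomial.

We have not determined the best exponent. The optimal worst-case loss per agent lies between $\delta$ and $\tilde O(\delta^{1/4})$. It also remains open whether a rule without memory can achieve a polynomial bound.

## Appendix

### Proof of Lemma 2

An accepted offer is at least $\varepsilon v_r$, so $s>0$. List the revisions of $i$ backwards in time as $u=u_0>u_1>\cdots$.

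Suppose $u_l>u-s$ and the revisions $u_0,\dots,u_l$ are ordinary. The timer of $r$ reads at least $s$ at time $u$, so it was neither off nor restarted at $u_l$. Timers are initially off, so an earlier revision $u_{l+1}$ exists.

The revision stopwatch never shows less than the true time since the previous revision, even if that revision failed. By step 1, $u_l-u_{l+1}\le g$. Hence $u_{l+1}\ge u-\tau-g$, so this revision is ordinary too. It left the timer running, so it found $r$ vacant.

By induction we obtain revisions $u_m<\dots<u_0$ with $0<u_m\le u-s$. Consecutive ones are at most $g$ apart, and $r$ is vacant just before each of them. Any stay of an agent at $r$ that meets $[u_m,u)$ therefore begins and ends in that interval and lasts less than $g$.

By step 2, a stay this short must include a failure of the agent concerned, at its beginning, at its end, or in between. That failure would touch $r$, contrary to the hypothesis. ∎

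### Proof of Lemma 3

The claim is trivial if $s\le5\varepsilon\tau=5g$, so assume $s>5g$. Agent $j$ revises at some time $u_1\in(u-s,u-s+g)$. Its subsequent revisions before $u$ are ordinary, are less than $g$ apart, and find $r$ vacant. So its timer for $r$ runs without interruption on $[u_1,u)$.

The agent also revises in $(u-g,u)$. Either it executes step 3 then, or it moved less than $g$ earlier and executed step 3 at that move. In both cases it executes step 3 at some time $u_2\in(u-2g,u)$, with $s_{jr}\ge s-3g$.

After step 3, whether or not the agent moves, its price is at least $b_r-\varepsilon v_r$. Hence $p_j(u_2)\ge v_r(s/\tau-4\varepsilon)$. Ordinary revisions never lower a price, so

$$
p_j(t)\ge e^{-\rho(t-u)}e^{-2\rho g}\,v_r(s/\tau-4\varepsilon).
$$

The claim follows because $2\rho g=2\varepsilon^3\le\varepsilon$ and $s/\tau\le1$. ∎

### Proof of Lemma 6

Write $\lambda=e^\beta$, $I_i=I_i(\nu)$ and $I=\sum_iI_i$. Let $\nu_i$ and $\mu_i$ be the marginal laws of $a_i$. We will use the bounds

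$$
\frac1{\lambda|\mathcal A_i|}\le\mu(r\mid a_{-i})\le\frac{\lambda}{|\mathcal A_i|}\qquad(r\in\mathcal A_i). \tag{8}
$$

They also hold for any average of these conditional laws, including $\mu_i$.

*Step 1: reduction to marginals.* It suffices to prove, for all games and all $\nu$, that

$$
\sum_i\mathrm{KL}(\nu_i\|\mu_i)\le C_\beta I. \tag{9}
$$

For $n=1$ this is the lemma. For larger $n$, conditioning $\mu$ on $a_i=r$ gives the Gibbs distribution of the game with agent $i$ deleted and $v_r$ set to zero. By the chain rule and induction on $n$,

$$
\mathrm{KL}(\nu\|\mu)\le\mathrm{KL}(\nu_i\|\mu_i)+C_\beta\sum_{j\ne i}I_j .
$$

Summing over $i$ and using (9) gives $n\,\mathrm{KL}(\nu\|\mu)\le nC_\beta I$.

*Step 2: reduction to Hellinger distance.* Define

$$
h_i^2=\sum_r\big(\sqrt{\nu_i(r)}-\sqrt{\mu_i(r)}\big)^2,\qquad m_i=\mathbb E_{a\sim\nu}\,\mu(\cdot\mid a_{-i}).
$$

Joint convexity gives $\mathrm{KL}(\nu_i\|m_i)\le I_i$, and (8) gives $m_i\le\lambda^2\mu_i$.

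Relative entropy is a sum of the nonnegative terms $\Psi(x,y)=x\log(x/y)-x+y$. Let $0<m\le\lambda^2y$. If $x\ge e^2\lambda^4y$, then

$$
\Psi(x,m)\ge x\big(\log(x/y)-2\beta-1\big)\ge\tfrac12x\log(x/y)\ge\tfrac12\Psi(x,y).
$$

Otherwise,

$$
\Psi(x,y)\le\frac{(x-y)^2}{y}\le(1+e\lambda^2)^2(\sqrt x-\sqrt y)^2\le14\lambda^4(\sqrt x-\sqrt y)^2 .
$$

Consequently $\mathrm{KL}(\nu_i\|\mu_i)\le2I_i+14\lambda^4h_i^2$. So (9) will follow from

$$
\sum_ih_i^2\le256\,\lambda^6 I. \tag{10}
$$

*Step 3: decomposing two samples into trails.* Draw profiles $x$ and $z$ independently from $\mu$. Let $\mathcal U$ record the unordered pair $\{x_i,z_i\}$ for each agent. Form a multigraph on the resources, with an edge labelled $i$ between $x_i$ and $z_i$ whenever these differ. Given $\mathcal U$, the pair $(x,z)$ is determined by an orientation $\sigma$, which says which end of each edge belongs to $x$.

Call $r$ *one-sided* if it is the $x$-end of all its edges or the $z$-end of all its edges. The conditional weight $e^{\beta(W(x)+W(z))}$ of $\sigma$ is proportional to

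$$
\prod_r\big(1-c_r\mathbf 1[r\text{ is one-sided}]\big).
$$

Here $c_r=0$ if $r$ has no edges or some agent has $x_i=z_i=r$. Otherwise $c_r=1-e^{-\beta v_r}$.

For a set $S$ of edges at $r$, let $\chi_{r,S}(\sigma)=(-1)^{|\{i\in S:\,x_i=r\}|}$. If $r$ is one-sided, the average of $\chi_{r,S}$ over all $S$ of even size is $1$. Otherwise it is $0$, because toggling two oppositely oriented edges in $S$ reverses the sign.

We can therefore introduce a random partial pairing $M_r$ of the edges at each $r$, without changing the law of $(x,z)$. With $S_r$ denoting the set of paired edges at $r$, the joint law is

$$
\Pr(\sigma,M\mid\mathcal U)\ \propto\ \prod_r\frac{1-c_r\chi_{r,S_r}(\sigma)}{(|S_r|-1)!!}. \tag{11}
$$

The denominator counts the pairings of $S_r$, with $(-1)!!=1$. Each numerator lies in $[1/\lambda,\,2-1/\lambda]$.

Joining paired edges partitions the edges into open and closed trails. Let $P_i$ be the trail containing edge $i$, with $P_i$ empty if $x_i=z_i$. Reversing all the edges of a trail preserves every $\chi_{r,S_r}$, and hence preserves (11).

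*Step 4: the trails are short.* We claim that for every $x$ and $z$,

$$
\mathbb E\big[\,|P_i|^2\mid x,z\,\big]\le32\lambda^2. \tag{12}
$$

Given $(x,z)$, the pairings $M_r$ are independent. Follow the trail from edge $i$ through one of its ends, revealing one pair at a time, until it ends or closes. On arriving at $r$ along an edge $e$, all that is known about $M_r$ is that it contains a certain set $M_0$ of pairs not involving $e$.

First omit the numerators in (11), and let $d$ be the degree of $r$. Consider a partial pairing with $j$ pairs that leaves $e$ unpaired. The pairings obtained from it by adding a pair containing $e$ have total weight $(d-1-2j)/(2j+1)$ times its own. The odds that $e$ is paired are therefore

$$
\mathbb E\Big[\frac{d-1-2j}{2j+1}\ \Big|\ e\text{ unpaired},\ M_r\supseteq M_0\Big].
$$

When $M_0$ is empty these odds are at most $1$, since $S_r$ is then a uniformly random set of even size. By symmetry, conditioning on $M_r\supseteq M_0$ reweights the law of $j$ in proportion to $\binom j{|M_0|}$. This factor is nondecreasing in $j$, while the fraction is decreasing. So the odds remain at most $1$.

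Restoring the numerators multiplies the odds by at most $2\lambda-1$. The trail thus ends at each step with conditional probability at least $1/(2\lambda)$. The number of edges traversed, including $i$, is dominated by a geometric variable with mean $2\lambda$ and second moment at most $8\lambda^2$. Since $|P_i|$ is at most the sum of these counts for the two directions, (12) follows.

*Step 5: proof of (10).* Let $\psi=\sqrt{\nu/\mu}$. Write $x^P$ for the profile obtained from $x$ by reversing the trail $P$. Reversing $P_i$ is a measure-preserving involution that exchanges $x_i$ and $z_i$. Since $x$ and $z$ are independent,

$$
\mathbb E\big[\psi(x^{P_i})^2\mathbf 1[x_i=r]\big]=\mathbb E\big[\psi(x)^2\mathbf 1[z_i=r]\big]=\mu_i(r).
$$

Also $\mathbb E\big[\psi(x)^2\mathbf 1[x_i=r]\big]=\nu_i(r)$. The triangle inequality in $L^2$, applied for each $r$, gives $h_i^2\le\mathbb E(\psi(x)-\psi(x^{P_i}))^2$. Summing over $i$ yields

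$$
\sum_ih_i^2\le\mathbb E\sum_P|P|\,\big(\psi(x)-\psi(x^P)\big)^2 .
$$

Reverse the edges of $P$ one at a time along the trail, in an order determined by $(\mathcal U,M)$. Applying Cauchy–Schwarz to the resulting telescoping sum costs another factor $|P|$.

An initial segment of the trail splits at most two pairs, so reversing it changes at most two numerators in (11). For fixed $(\mathcal U,M)$ this reversal is a bijection on orientations, and it changes probabilities by a factor of at most $4\lambda^2$. Change variables in each term to the orientation just before its edge is reversed. With (12), this gives

$$
\begin{aligned}
\sum_ih_i^2&\le4\lambda^2\sum_i\mathbb E\Big[|P_i|^2\big(\psi(x)-\psi(z_i,x_{-i})\big)^2\Big]\\
&\le128\lambda^4\sum_i\mathbb E\big(\psi(x)-\psi(z_i,x_{-i})\big)^2 .
\end{aligned}
$$

The action $z_i$ is independent of $x$, and its law is at most $\lambda^2\mu(\cdot\mid x_{-i})$ by (8). So the last expectation is at most $2\lambda^2\,\mathbb E_\mu\mathrm{Var}_\mu(\psi\mid x_{-i})$.

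Finally, Jensen's inequality gives, for any distributions $p$ and $q$,

$$
\mathrm{KL}(p\|q)\ge-2\log\sum\sqrt{pq}\ \ge\ 1-\Big(\sum\sqrt{pq}\Big)^2 .
$$

Apply this to $p=\nu(\cdot\mid a_{-i})$ and $q=\mu(\cdot\mid a_{-i})$, and average under $\nu$. The result is $\mathbb E_\mu\mathrm{Var}_\mu(\psi\mid x_{-i})\le I_i$. This proves (10), and hence the lemma. ∎
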